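\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\reals}{\mathbb{R}}

\title{On the cardinal at which learnability\\ stops implying monotone compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In the Expectation Maximization (EMX) problem, a learner sees a sample from an unknown distribution and has to pick, from a known family, a set of nearly maximal probability. The 2017 preprint in which Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff proved that EMX learnability is independent of ZFC also states a general characterization: a union bounded family is learnable if and only if it has monotone compression schemes of bounded size. We determine how far this characterization holds.

\medskip
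We show in ZFC that it is false in general. For every $d$ there is a class, closed under countable unions, that can be learned from $n$ examples with expected error at most $d/(n+1)$, while compressing samples of size $m$ requires keeping $\mathrm{\Omega}(d\log(m/d))$ points. This bound is tight.

\medskip
We also show that the characterization is true on all domains of size less than $\aleph_{\omega+\omega}$. Our counterexample has a domain of size $\aleph_{\omega^2}$, and under the generalized continuum hypothesis there is no smaller one. In general, the least size of a counterexample is one of $\aleph_{\omega\cdot2},\aleph_{\omega\cdot3},\ldots$ or $\aleph_{\omega^2}$, and each of these values is consistent. Thus, on a domain of size $\aleph_{\omega+\omega}$, the equivalence between learning and compression is itself independent of ZFC.
\end{abstract}

\section{Introduction}

In binary classification, a class is learnable exactly when its samples can be compressed to subsamples of bounded size \cite{LW,MY}. Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff \cite{BHMSY17} carried this principle over to the EMX problem, in which the goal is to find a member of a family $\F$ that has nearly maximal probability. The matching notion is an $m\to k$ \emph{monotone compression scheme}. Out of any $m$ points that lie in a member of $\F$, such a scheme keeps at most $k$, and from these it reconstructs a member of $\F$ that contains all $m$. Through this notion they proved that the finite subsets of $\reals$ are learnable if and only if $2^{\aleph_0}<\aleph_\omega$.

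The link between learning and compression is stated in \cite{BHMSY17} for all \emph{union bounded} families, those in which any two members are contained in a third. Theorem~3 there asserts that a weak learner with sample size $d_0$ yields an $m\to 3d_0/2$ scheme for every $m$. Corollary~4 there concludes:
\begin{quote}
$(\star)$\ \emph{A union bounded class is EMX-learnable if and only if, for some $k$, it has an $m\to k$ monotone compression scheme for every $m$.}
\end{quote}
The proof deletes sample points one at a time, and recovers them by iterating a map that sends finite sets to members of $\F$. This works when the members of $\F$ are finite. When they are infinite, the second iteration is undefined. The journal version \cite{BHMSY19} states the equivalence only for families of finite sets and for $(d+1)\to d$ schemes (see \cite[Lemma~2.2]{Hart}). That case suffices for the independence theorem, which is not affected by anything in this paper. It leaves out every class with an infinite member, and as far as we know the status of $(\star)$ has not been determined.

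We show that $(\star)$ is false, and we locate its first failure. The failure does not occur at $\aleph_\omega$, the threshold of \cite{BHMSY17}. Under the generalized continuum hypothesis (GCH), $(\star)$ holds for all classes on a domain $X$ if and only if $|X|<\aleph_{\omega^2}$. Without GCH the threshold can move, and we find all of its possible values.

Several related results are known. Boosting compresses $m$ examples to $O(d\log m)$ when $d$ examples suffice for weak learning \cite{Freund,DMY}. An unbounded compression size is necessary for some learnable partial classes \cite{AHHM} and multiclass problems \cite{Pab23}; see \cite{Pab26a,Pab26b} for sharper bounds. These lower bounds are assembled from finite classes. No such construction can refute $(\star)$, because a union bounded class on a countable domain always has a scheme of size one. In the positive direction, Chernikov \cite{Che} proved that every class of finite VC dimension has monotone schemes of bounded size. Closest in form to our result is the work of Ben-David, Mansouri and Mehrotra \cite{BMM} on deterministic proper learning from positive examples. Their characterization holds below $\aleph_\omega$ and fails from $\beth_\omega$ on.

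\subsection{Technical contribution}

\subsubsection{A tight lower bound for monotone compression.}
Every tournament gives rise to a learnable class, generated by the sets that consist of a vertex and everything it beats. Of any two points one beats the other, so there is a $2\to1$ scheme, and this is enough for learning. The obvious way to compress $m$ points is to keep a dominating set of the tournament they span, which may take about $\log m$ points.

A cleverer reconstruction would use vertices from outside the sample. We build a tournament in which these never help. Its vertices have types $0,1,2,\ldots$, and each vertex holds a separate ordinal bid against each type. When two vertices meet, the higher of the two relevant bids wins. For each pair of types, the bids range over a different regular cardinal.

It follows that the best $m\to k$ scheme guaranteed by a $2\to1$ scheme has $k$ \emph{exactly} equal to the largest domination number of a tournament on at most $m$ vertices. From a $(d+1)\to d$ scheme, the best guarantee is $k=\mathrm{\Theta}(d\log(2m/d))$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).

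\subsubsection{Learnability implies compressibility on smaller domains.}
We prove $(\star)$ below $\aleph_{\omega+\omega}$ in ZFC, and below $\aleph_{\omega^2}$ under GCH (Theorem~\ref{thm:upper}). Starting from a class with a $(d+1)\to d$ scheme and no bounded schemes, we form $d+1$ sets, each of which is hard to compress using sets reconstructed from the others. We shrink them from size $\aleph_{\omega\cdot N}$ to size $\aleph_{\omega\cdot(N-1)}$, and continue until they are countable. At that point we can pick one point from each so that the $(d+1)\to d$ scheme fails.

\subsubsection{The threshold is independent of ZFC.}
For each finite $N\ge2$, a generic tournament refutes $(\star)$ at $\aleph_{\omega\cdot N}$ while leaving it true below. These cardinals and $\aleph_{\omega^2}$ are the only places where the first failure can occur (Theorem~\ref{thm:threshold}).

\subsection{Outline}
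Section~\ref{sec:defs} fixes the definitions. Section~\ref{sec:weak} collects what learnability implies on every domain. Section~\ref{sec:example} contains the counterexample, and Section~\ref{sec:small} the positive result. Section~\ref{sec:threshold} determines the possible values of the threshold, and Section~\ref{sec:future} lists open questions.

\section{EMX learning and monotone compression schemes}
\label{sec:defs}

We write $[X]^{\le k}$ for the family of subsets of $X$ with at most $k$ elements. Logarithms are to base $2$. For $N<\omega$ put
\[
\lambda_N=\aleph_{\omega\cdot N}.
\]
Thus $\lambda_0=\aleph_0$, $\lambda_1=\aleph_\omega$ and $\lambda_2=\aleph_{\omega+\omega}$. The cardinal $\lambda_{N+1}$ is the supremum of the finite successors $\lambda_N^{+n}$, and $\sup_N\lambda_N=\aleph_{\omega^2}$. A cardinal $\lambda$ is a \emph{strong limit} if $2^\mu<\lambda$ for all $\mu<\lambda$.

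Let $\F$ be a nonempty family of subsets of $X$. It is \emph{union bounded} if every finite union of members of $\F$ is contained in a member of $\F$. Points outside $\bigcup\F$ play no role in compression and can be ignored by the learners below, so we assume that $X=\bigcup\F$. As in \cite{BHMSY17}, distributions are countably supported. For union bounded $\F$ this gives $\sup_{h\in\F}P(h)=1$ for every distribution $P$, and the definitions of \cite{BHMSY17} take the following form.

\begin{definition}[EMX learning]
The \emph{error} of $h\in\F$ under $P$ is $1-P(h)$. An $(\epsilon,\delta)$-\emph{learner} with sample size $n$ is a map $G:X^n\to\F$ such that, for every $P$, the error of $G(s)$ is at least $\epsilon$ with probability at most $\delta$ over $s\sim P^n$. The class is \emph{learnable} if it has an $(\epsilon,\delta)$-learner for all $\epsilon,\delta>0$.
\end{definition}

\begin{definition}[Monotone compression]
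An $m\to k$ \emph{scheme} for $\F$ is a map $\eta:[X]^{\le k}\to\F$ such that every $S\in[X]^{\le m}$ satisfies $S\subseteq\eta(T)$ for some $T\in[S]^{\le k}$. The class is \emph{compressible} if, for some $k$, it has an $m\to k$ scheme for every $m$. A single $\eta$ that works for all $m$ is a \emph{uniform} scheme of size $k$.
\end{definition}

In \cite{BHMSY17} the argument of $\eta$ is a sequence, possibly accompanied by a number of extra bits that depends on $m$. For union bounded classes this makes no difference. For fixed $m$ and $k$, a set $T$ underlies only finitely many such messages, and one member of $\F$ contains all their reconstructions.

\subsection*{Uniformity}

Uniformity costs one extra point, so the unbounded side information used in \cite[Lemma~1]{BHMSY17} is not needed here.

\begin{lemma}\label{lem:uniform}
If a union bounded class has an $m\to k$ scheme $\eta_m$ for every $m$, then it has a uniform scheme of size $k+1$.
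\end{lemma}

\begin{proof}
Let $n(x,T)$ be the least $m$ with $x\in\eta_m(T)$, or $0$ if there is none. For $U\in[X]^{\le k+1}$, let $\eta(U)\in\F$ contain the finitely many sets $\eta_m(T)$ for which $T\in[U]^{\le k}$ and $m\le n(x,T)$ for some $x\in U$. Given a nonempty finite $S$, take $T\in[S]^{\le k}$ with $S\subseteq\eta_{|S|}(T)$, and take $x\in S$ that maximizes $n(x,T)$. Then $S\subseteq\eta(T\cup\{x\})$.
\qed
\end{proof}

\subsection*{Tournaments}

A \emph{tournament} is an orientation of a complete graph. We say that $u$ \emph{beats} $v$ if the edge between them is directed from $u$ to $v$. A set $A$ of vertices is \emph{dominating} if every vertex outside $A$ is beaten by a member of $A$. Let $\gamma(m)$ be the least $k$ such that every tournament on at most $m$ vertices has a dominating set of size at most $k$. By a theorem of Erd\H{o}s \cite{Erdos}, for all large $m$,
\begin{equation}\label{eq:erdos}
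\log m-2\log\log m\ \le\ \gamma(m)\ \le\ \log(m+1).
\end{equation}

\section{EMX learnability and weak compression}
\label{sec:weak}

Let $d\ge1$ and let $\eta$ be a $(d+1)\to d$ scheme. For $B\subseteq X$ put
\[
\G[B]=\{\eta(T):T\in[B]^{\le d}\},\qquad E(B)=\bigcup\G[B].
\]
Applying the scheme to $\{z_0,\ldots,z_d\}$ shows that
\begin{equation}\label{eq:weak}
\text{for all $z_0,\ldots,z_d\in X$ there is $a\le d$ with } z_a\in E(\{z_b:b\ne a\}).
\end{equation}
The points $z_a$ need not be distinct. In particular $B\subseteq E(B)$.

Parts (a) and (b) of the next proposition follow the proofs of Theorems~3 and~2 in \cite{BHMSY17}. Part (c) is a simple instance of boosting. We include the short proofs.

\begin{proposition}\label{prop:weak}
Let $\F$ be union bounded and let $n,d\ge1$.
\begin{enumerate}
\item[(a)] If $\F$ has a $(1/3,1/3)$-learner with sample size $n$, and $d\ge3n/2$, then $\F$ has a $(d+1)\to d$ scheme.
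\item[(b)] If $\F$ has a $(d+1)\to d$ scheme, then some learner with sample size $n$ has expected error at most $d/(n+1)$ under every distribution. Hence $\F$ is learnable.
\item[(c)] If $\F$ has a $(d+1)\to d$ scheme, then it has an $m\to\lfloor 2d\log(2m/d)\rfloor$ scheme for every $m\ge d$. If $d=1$, it has an $m\to\gamma(m)$ scheme.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $G$ be the learner, and let $\eta(T)\in\F$ contain $T$ and all $G(s)$ with $s\in T^n$. Sets of size at most $d$ are compressed to themselves. Let $|S|=d+1$. Running $G$ on the uniform distribution over $S$ gives $s\in S^n$ with $|G(s)\cap S|>2(d+1)/3>n$. So some $x\in G(s)\cap S$ does not occur in $s$, and $S\subseteq\eta(S\setminus\{x\})$.

(b) By \eqref{eq:weak} and the monotonicity of $E$, any finite sequence $(x_i)$ has at most $d$ indices $i$ with $x_i\notin E(\{x_j:j\ne i\})$. Hence, whenever $x_1,\ldots,x_{n+1}$ are exchangeable,
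\begin{equation}\label{eq:loo}
\Pr\bigl[x_{n+1}\notin E(\{x_1,\ldots,x_n\})\bigr]\le\frac{d}{n+1}.
\end{equation}
The learner outputs a member of $\F$ that contains $E(\{x_1,\ldots,x_n\})$. Learnability follows by Markov's inequality.

(c) Given $S\in[X]^{\le m}$, it suffices to find $T\subseteq S$ of the stated size with $S\subseteq E(T)$. Let $R\subseteq S$ have at least $2d$ points. Apply \eqref{eq:loo} to $2d$ points drawn from $R$ without replacement. It gives $T'\subseteq R$ of size $2d-1$ with $|R\setminus E(T')|\le|R|/2$. Start from $R=S$, keep $T'$, replace $R$ by $R\setminus E(T')$, and repeat. After at most $\log(m/d)$ rounds fewer than $2d$ points remain, and we keep them too. In total we keep at most $(2d-1)\log(2m/d)$ points.

If $d=1$, then by \eqref{eq:weak} there is a tournament on $S$ in which $x$ beats $y$ only if $y\in E(\{x\})$. Take $T$ to be a smallest dominating set.
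\qed
\end{proof}

So a union bounded class is learnable if and only if it has a $(d+1)\to d$ scheme for some $d$. In particular, compressible classes are learnable. What remains of $(\star)$ is the claim that the logarithm in (c) can be removed.

\section{A learnable class that is not compressible}
\label{sec:example}

\begin{theorem}[learnability does not imply compressibility]\label{thm:lower}
For every $d\ge1$ there is a class $\F_d$ on a domain of size $\aleph_{\omega^2}$, closed under countable unions, such that:
\begin{enumerate}
\item $\F_d$ has a $(d+1)\to d$ scheme.
\item For $m\ge d$, every $m\to k$ scheme for $\F_d$ has $k\ge d\cdot\gamma(\lfloor m/d\rfloor)$.
\end{enumerate}
\end{theorem}

To control the size of the domain, we use Shelah's ZFC theorem on the existence of scales \cite[Chapter~II]{Shelah}, in the following form.
\begin{quote}
\emph{Let $\mu$ be a singular cardinal of countable cofinality. There are regular cardinals $\mu_0<\mu_1<\cdots$ with supremum $\mu$, and a family of $\mu^+$ functions in $\prod_j\mu_j$, such that every function in $\prod_j\mu_j$ lies strictly below some member of the family at all but finitely many coordinates.}
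\end{quote}

For each $i<\omega$, apply this to $\mu=\lambda_{i+1}$. Discard the terms that are at most $\lambda_i^+$, and index the rest as
\[
\lambda_i^+<\kappa_{i,i}<\kappa_{i,i+1}<\kappa_{i,i+2}<\cdots<\lambda_{i+1}.
\]
For $j<i$ put $\kappa_{i,j}=\kappa_{j,i}$. Every unordered pair $\{i,j\}$, including $i=j$, now has its own uncountable regular cardinal.

Let $B_i$ be the set of all $x\in\prod_{j<\omega}\kappa_{i,j}$ that agree with a member of Shelah's family at all but finitely many coordinates. Then:
\begin{enumerate}
\item[(B1)] $B_i$ is closed under changing finitely many coordinates.
\item[(B2)] $\lambda_i<|B_i|\le\lambda_{i+1}^+$.
\item[(B3)] Every function in $\prod_j\kappa_{i,j}$ lies strictly below some member of $B_i$ at every coordinate.
\end{enumerate}
The domain is
\[
X=\{(i,x): i<\omega,\ x\in B_i\},
\]
and $|X|=\aleph_{\omega^2}$ by (B2). We call $i$ the \emph{type} of the point $(i,x)$, and $x(j)$ its \emph{bid} against type $j$. For a point $q=(j,y)$ put
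\[
h_q=\{(i,x)\in X:\ i\equiv j \ (\mathrm{mod}\ d)\ \text{ and }\ x(j)\le y(i)\}.
\]
The class $\F_d$ consists of all unions of at most countably many sets $h_q$.

The next lemma finds a sample on which the reconstruction gains nothing from points outside it. Choosing values from larger cardinals first goes back to Kuratowski \cite{Kuratowski}; see Gillibert and Wehrung \cite{GW} for its connection with products of chains.

\begin{lemma}\label{lem:bids}
Let $D$ be a tournament on $I=\{0,\ldots,t-1\}$, and let $f$ assign a countable subset of $X$ to each finite subset of $X$. There are points $p_i=(i,x_i)\in X$, for $i\in I$, with the following property. If $A\subseteq I$, $i\in I\setminus A$ and $(j,y)\in f(\{p_a:a\in A\})$, then
\[
x_i(j)\le y(i)\quad\Longrightarrow\quad j\in A\ \text{ and $j$ beats $i$ in $D$.}
\]
\end{lemma}

\begin{proof}
Split each unknown $x_i$ into $t+1$ \emph{blocks}: the single coordinates $x_i(j)$ for $j<t$, and the \emph{tail} $(x_i(j))_{j\ge t}$. The block $x_i(j)$ may take any value below $\kappa_{i,j}$. The tail may be the tail of any member of $B_i$. By (B1), every choice of values for these blocks gives a member of $B_i$.

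Define the \emph{level} of the block $x_i(j)$ to be $\kappa_{i,j}$, and the level of the tail of $x_i$ to be $\kappa_{i,t}$. Two different blocks have the same level only if they are $x_i(j)$ and $x_j(i)$. Moreover, if $\kappa$ is the level of some block, then
\begin{equation}\label{eq:few}
\text{every block of level below $\kappa$ has fewer than $\kappa$ possible values.}
\end{equation}
This is clear for single coordinates. The tail of $x_i$ has at most $\lambda_{i+1}^+$ values. Any level above $\kappa_{i,t}$ is $\kappa_{r,s}$ for some $i<r\le s$, and $\kappa_{r,s}>\lambda_r^+\ge\lambda_{i+1}^+$.

We fix the blocks one at a time, in decreasing order of level. If $j$ beats $i$, we fix $x_i(j)$ before $x_j(i)$.

Suppose it is the turn of a block of $x_i$, of level $\kappa$, and let $j$ be one of its coordinates. Call $A\subseteq I\setminus\{i\}$ \emph{relevant for} $j$ unless $j\in A$ and $j$ beats $i$. Let $Q_j$ be the union of the sets $f(\{p_a:a\in A\})$, over all $A$ relevant for $j$ and all ways of filling in the blocks of $(x_a)_{a\in A}$ that are not yet fixed.

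All the blocks being filled in have level below $\kappa$. Indeed, the only candidate for an exception is $x_j(i)$, when $j<t$. That block is unfixed only if $j$ beats $i$, and then no relevant $A$ contains $j$. There are finitely many blocks, the values of $f$ are countable, and $\kappa$ is uncountable. So \eqref{eq:few} gives $|Q_j|<\kappa\le\kappa_{i,j}$. Every point $(j,y)$ has $y(i)<\kappa_{i,j}$, and $\kappa_{i,j}$ is regular. Therefore
\[
\beta_j:=\sup\{y(i):(j,y)\in Q_j\}<\kappa_{i,j}.
\]
Fix the block so that $x_i(j)>\beta_j$ for each of its coordinates $j$. For a tail, this is possible by (B3).

Once all blocks are fixed, let $A$, $i$ and $(j,y)$ be as in the statement. If $A$ is relevant for $j$, then $(j,y)$ belonged to $Q_j$ when $x_i(j)$ was fixed. Hence $x_i(j)>y(i)$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:lower}]
Put $\eta(T)=\bigcup_{q\in T}h_q$. Every point $q$ lies in $h_q$. Among any $d+1$ points there are two, $p$ and $q$, whose types are congruent modulo $d$. Then $p\in h_q$ or $q\in h_p$, so one of the two can be dropped. Thus $\eta$ is a $(d+1)\to d$ scheme.

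For the lower bound, take a tournament on $n\le\lfloor m/d\rfloor$ vertices whose smallest dominating set has size $\gamma(\lfloor m/d\rfloor)$. Let $t=nd\le m$. Let $D$ be a tournament on $\{0,\ldots,t-1\}$ that induces a copy of it on each residue class modulo $d$.

Let $\eta'$ be any $m\to k$ scheme for $\F_d$. For $T\in[X]^{\le k}$ choose a countable set $f(T)$ with $\eta'(T)=\bigcup_{q\in f(T)}h_q$, and let $f$ be empty on larger sets. Let $p_0,\ldots,p_{t-1}$ be given by Lemma~\ref{lem:bids}. The scheme compresses these points to $T=\{p_a:a\in A\}$ for some $A$ with $|A|\le k$.

Let $i<t$ be outside $A$. Then $p_i\in h_q$ for some $q=(j,y)\in f(T)$, that is, $j\equiv i$ modulo $d$ and $x_i(j)\le y(i)$. By the lemma, $j\in A$ and $j$ beats $i$. So $A$ contains a dominating set of each residue class, and $k\ge d\cdot\gamma(\lfloor m/d\rfloor)$.
\qed
\end{proof}

Combining the theorem with Proposition~\ref{prop:weak} and \eqref{eq:erdos}, we obtain the following.

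\begin{corollary}\label{cor:tight}
The statement $(\star)$ is false. For $m\ge d\ge1$, let $k(m,d)$ be the least $k$ such that every union bounded class with a $(d+1)\to d$ scheme has an $m\to k$ scheme. Then $k(m,1)=\gamma(m)$, and
\[
d\cdot\gamma(\lfloor m/d\rfloor)\ \le\ k(m,d)\ \le\ 2d\log(2m/d).
\]
In particular, $k(m,d)=\mathrm{\Theta}(d\log(2m/d))$.
\end{corollary}

Since $\F_d$ is closed under countable unions, the lower bound holds even if the compressor may also send an arbitrary natural number.

A finite part of the construction shows that, already below $\aleph_\omega$, no function of $d_0$ can replace the bound $3d_0/2$ of \cite[Theorem~3]{BHMSY17}.

\begin{corollary}\label{cor:finite}
For every $m\ge1$ there is a union bounded class on a domain of size $\aleph_{m(m+1)/2}$ that has a $2\to1$ scheme and no $m\to k$ scheme with $k<\gamma(m)$.
\end{corollary}

\begin{proof}
Take $d=1$, and use only types $i<m$ and coordinates $j<m$. Let the cardinals $\kappa_{i,j}$ for $i\le j<m$ be $\aleph_1,\ldots,\aleph_{m(m+1)/2}$, and let $B_i=\prod_{j<m}\kappa_{i,j}$. The proofs of Lemma~\ref{lem:bids} and Theorem~\ref{thm:lower} apply with every coordinate as its own block and with no tails.
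\qed
\end{proof}

\section{Monotone compression on smaller domains}
\label{sec:small}

\begin{theorem}[learnability implies compressibility]\label{thm:upper}
Let $N\ge1$, and assume that $\lambda_n$ is a strong limit whenever $2\le n\le N$. If $|X|<\lambda_{N+1}$, then every learnable union bounded class on $X$ has a uniform scheme of finite size.

In particular, this holds in ZFC for $|X|<\aleph_{\omega+\omega}$, and under GCH for $|X|<\aleph_{\omega^2}$.
\end{theorem}

We need to vary both the points being compressed and the sets available for reconstruction. Let $Y$ be a set and $\G$ any family of sets. Let $c(Y,\G)$ be the least $k$ for which there is a map $\rho$ on $[Y]^{\le k}$, whose values are finite unions of members of $\G$, such that every finite $S\subseteq Y$ satisfies $S\subseteq\rho(T)$ for some $T\in[S]^{\le k}$. If there is no such $k$, put $c(Y,\G)=\infty$.

The quantity $c(Y,\G)$ can only grow when $Y$ grows or $\G$ shrinks. For union bounded $\F$, the number $c(X,\F)$ is the least size of a uniform scheme. The first lemma is the inductive step of \cite[Theorem~4]{BHMSY17} in this language.

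\begin{lemma}\label{lem:chain}
Let $Y$ be the union of an increasing sequence $(Y_\alpha)$ indexed by an ordinal. If $c(Y_\alpha,\G)\le k$ for all $\alpha$, then $c(Y,\G)\le k+1$.
\end{lemma}

\begin{proof}
Let $\rho_\alpha$ witness $c(Y_\alpha,\G)\le k$, and let $r(y)$ be the least $\alpha$ with $y\in Y_\alpha$. Let $\rho(U)$ be the union of the sets $\rho_{r(y)}(T)$ over all $y\in U$ and $T\in[U\cap Y_{r(y)}]^{\le k}$. Given a nonempty finite $S$, pick $y\in S$ with $r(y)$ maximal. Then $S\subseteq Y_{r(y)}$, so $S\subseteq\rho_{r(y)}(T)\subseteq\rho(T\cup\{y\})$ for some $T\in[S]^{\le k}$.
\qed
\end{proof}

\begin{lemma}[small witnesses]\label{lem:reflect}
Assume that $c(Y,\G)=\infty$, and let $M<\omega$.
\begin{enumerate}
\item[(a)] If $|\G|<\aleph_\omega$, then some point of $Y$ lies outside $\bigcup\G$.
\item[(b)] If $|Y|<\lambda_{M+1}$, then there is $W\subseteq Y$ with $|W|\le\lambda_M$ and $c(W,\G)=\infty$.
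\item[(c)] Such a $W$ also exists if $|\G|<\lambda_{M+1}$, provided that $M=0$ or $\lambda_{M+1}$ is a strong limit.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A set covered by finitely many members of $\G$ has $c=0$. A set covered by $\aleph_n$ members is an increasing union of sets that are each covered by fewer than $\aleph_n$ members. By Lemma~\ref{lem:chain} and induction, it has $c\le n+1$. So $\G$ does not cover $Y$.

(b) Suppose that $c(W,\G)$ is finite for all $W\subseteq Y$ of size at most $\lambda_M$. These values have a common bound $k$, since a countable union of such sets is again such a set. By Lemma~\ref{lem:chain} and induction, subsets of $Y$ of size at most $\lambda_M^{+n}$ have $c\le k+n$. This includes $Y$ for some $n$, a contradiction.

(c) For $M=0$, take the single point given by (a). Otherwise, call two points equivalent if they belong to the same members of $\G$, and let $Y'$ contain one point from each equivalence class of $Y$. Then $|Y'|\le2^{|\G|}<\lambda_{M+1}$. Replacing points by their representatives turns a scheme for $Y'$ into a scheme for $Y$ of the same size. So $c(Y',\G)=\infty$, and (b) applies to $Y'$.
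\qed
\end{proof}

Fix a $(d+1)\to d$ scheme $\eta$, and recall the family $\G[B]$ from Section~\ref{sec:weak}. It has size at most $\max(|B|,\aleph_0)$.

\begin{definition}[Obstruction]
An \emph{obstruction of size $\mu$} consists of sets $Z_0,\ldots,Z_d\subseteq X$ of size at most $\mu$, each written as an increasing union $Z_a=\bigcup_{n<\omega}Z_{a,n}$, such that for all $a\le d$ and $n<\omega$,
\begin{equation}\label{eq:obs}
c\Bigl(Z_a,\ \G\Bigl[\,\bigcup_{b<a}Z_b\ \cup\ \bigcup_{b>a}Z_{b,n}\Bigr]\Bigr)=\infty.
\end{equation}
\end{definition}

Earlier sets enter \eqref{eq:obs} in full, and later sets enter only one piece at a time. This asymmetry is what allows an obstruction to be shrunk.

\begin{lemma}\label{lem:shrink}
Assume that $M=0$ or that $\lambda_{M+1}$ is a strong limit. If there is an obstruction of size $\lambda_{M+1}$, then there is one of size $\lambda_M$.
\end{lemma}

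\begin{proof}
Since $\lambda_{M+1}$ has countable cofinality, each $Z_a$ is an increasing union of sets $C_{a,n}$, $n<\omega$, of size less than $\lambda_{M+1}$. Replacing $Z_{a,n}$ by $Z_{a,n}\cap C_{a,n}$ preserves both $Z_a$ and \eqref{eq:obs}. So we may assume that $|Z_{a,n}|<\lambda_{M+1}$.

We choose sets $W_a\subseteq Z_a$ of size at most $\lambda_M$ for $a=0,\ldots,d$ in turn. Given $W_b$ for $b<a$, consider for each $n$ the family
\[
\G_{a,n}=\G\Bigl[\,\bigcup_{b<a}W_b\ \cup\ \bigcup_{b>a}Z_{b,n}\Bigr].
\]
It has size less than $\lambda_{M+1}$. It is contained in the family in \eqref{eq:obs}, so $c(Z_a,\G_{a,n})=\infty$. Lemma~\ref{lem:reflect}(c) gives $V_{a,n}\subseteq Z_a$ of size at most $\lambda_M$ with $c(V_{a,n},\G_{a,n})=\infty$. Put $W_a=\bigcup_nV_{a,n}$.

Finally, let $W_{a,n}=W_a\cap Z_{a,n}$. These sets increase to $W_a$. We have $c(W_a,\G_{a,n})=\infty$ for all $a$ and $n$. This remains true when each $Z_{b,n}$ in the definition of $\G_{a,n}$ is replaced by its subset $W_{b,n}$. So the new sets form an obstruction.
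\qed
\end{proof}

\begin{lemma}\label{lem:countable}
There is no obstruction of size $\aleph_0$.
\end{lemma}

\begin{proof}
Suppose there is one. We choose $z_a\in Z_a$ for $a=d,d-1,\ldots,0$ in turn. Given $z_b$ for $b>a$, take $n$ such that $z_b\in Z_{b,n}$ for all $b>a$. The family in \eqref{eq:obs} is countable, so Lemma~\ref{lem:reflect}(a) gives a point
\[
z_a\in Z_a\setminus E\Bigl(\,\bigcup_{b<a}Z_b\ \cup\ \bigcup_{b>a}Z_{b,n}\Bigr).
\]
However the points $z_b\in Z_b$ for $b<a$ are chosen afterwards, $z_a\notin E(\{z_b:b\ne a\})$. This holds for every $a$, which contradicts \eqref{eq:weak}.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper}]
Let $\F$ be learnable and union bounded. By Proposition~\ref{prop:weak}(a), it has a $(d+1)\to d$ scheme $\eta$ for some $d$. Suppose that $c(X,\F)=\infty$. Lemma~\ref{lem:reflect}(b) gives $W\subseteq X$ with $|W|\le\lambda_N$ and $c(W,\F)=\infty$. Since $\G[W]\subseteq\F$, setting $Z_{a,n}=W$ for all $a$ and $n$ gives an obstruction of size $\lambda_N$. Apply Lemma~\ref{lem:shrink} with $M=N-1,\ldots,0$. The result is an obstruction of size $\aleph_0$, contrary to Lemma~\ref{lem:countable}.
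\qed
\end{proof}

\section{On the least size of a counterexample}
\label{sec:threshold}

Let $\lambda^*$ be the least cardinality of a domain that carries a union bounded class which is learnable and not compressible. Every larger domain carries such a class as well: add all the new points to every member. So $(\star)$ holds for all classes on $X$ if and only if $|X|<\lambda^*$. Consistency statements below assume that ZFC is consistent.

\begin{theorem}[the possible thresholds]\label{thm:threshold}
\begin{enumerate}
\item In ZFC, either $\lambda^*=\aleph_{\omega\cdot N}$ for some finite $N\ge2$, or $\lambda^*=\aleph_{\omega^2}$.
\item GCH implies $\lambda^*=\aleph_{\omega^2}$.
\item For each finite $N\ge2$, it is consistent with ZFC that $\lambda^*=\aleph_{\omega\cdot N}$.
\end{enumerate}
\end{theorem}

\begin{proof}[parts 1 and 2]
Theorems~\ref{thm:lower} and~\ref{thm:upper} give $\lambda_2\le\lambda^*\le\aleph_{\omega^2}$, and they give part~2. Suppose that $\lambda_N\le\lambda^*<\lambda_{N+1}$, and let $\F$ be a counterexample on a domain of size $\lambda^*$. By Lemma~\ref{lem:reflect}(b), some subset $W$ of size at most $\lambda_N$ has $c(W,\F)=\infty$. The class $\{h\cap W:h\in\F\}$ is union bounded and learnable. It has no uniform scheme, so by Lemma~\ref{lem:uniform} it is not compressible. Hence $\lambda^*=\lambda_N$.
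\qed
\end{proof}

Part 3 uses a free set theorem of Erd\H{o}s and Hajnal \cite{EH}. The appendix derives the form we need from the Erd\H{o}s--Rado theorem.

\begin{lemma}\label{lem:free}
Assume GCH. Let $\kappa$ be an infinite cardinal, let $k\ge1$, and let $\lambda\ge\kappa^{+(k+1)}$. Suppose that $s(T)\subseteq\lambda$ has size at most $\kappa$ for each $T\in[\lambda]^{\le k}$. Then there is $H\subseteq\lambda$ of size $\kappa^+$ such that $s(T)\cap H\subseteq T$ for all $T\in[H]^{\le k}$.
\end{lemma}

\begin{proof}[Theorem~\ref{thm:threshold}, part 3]
Start from a model of GCH. Let $\kappa=\lambda_{N-1}^+$ and $\lambda=\lambda_N$. Then $\kappa$ is regular, $\kappa>\aleph_\omega$, and $\lambda>\kappa^{+n}$ for all finite $n$.

A \emph{condition} is an orientation of fewer than $\kappa$ edges of the complete graph on $\lambda$. Stronger conditions extend weaker ones. This is the standard forcing that adds $\lambda$ Cohen subsets of $\kappa$. The union of an increasing sequence of fewer than $\kappa$ conditions is a condition, and antichains have size at most $\kappa$. Hence the forcing preserves cardinals and adds no subsets of cardinals below $\kappa$ \cite[Chapter~VII, \S6]{Kunen}. In particular, $\lambda_n$ remains a strong limit for $2\le n<N$. By Theorem~\ref{thm:upper}, the extension satisfies $\lambda^*\ge\lambda$.

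The generic object is a tournament on $\lambda$. Let $h_q$ consist of $q$ and the vertices it beats, and let $\F$ be the class of finite unions of the sets $h_q$. The map $\{q\}\mapsto h_q$ gives a $2\to1$ scheme, so $\F$ is learnable. It remains to show that $\F$ is not compressible.

Fix $k\ge1$ and a tournament $D$ on $\{0,\ldots,m-1\}$ with no dominating set of size at most $k$. Suppose that a condition $p$ forces
\[
T\mapsto\bigcup_{q\in\dot f(T)}h_q
\]
to be an $m\to k$ scheme, where $\dot f$ names a map from $[\lambda]^{\le k}$ to the finite subsets of $\lambda$. Working in the ground model, we find an extension of $p$ that forces the opposite.

\medskip\noindent
\emph{Step 1: a free set.} For $T\in[\lambda]^{\le k}$, fix a maximal antichain $\A_T$ of extensions of $p$ that decide $\dot f(T)$. Let $s(T)$ consist of the vertices that occur in members of $\A_T$ or in the values they decide. Then $|s(T)|\le\kappa$. Lemma~\ref{lem:free} gives a set $H$ with
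\begin{equation}\label{eq:free}
s(T)\cap H\subseteq T\qquad\text{for all }T\in[H]^{\le k}.
\end{equation}
Shrink $H$ to a disjoint union $H_0\cup\cdots\cup H_{m-1}$ with $|H_i|=\aleph_i$. Then $|H|<\kappa$.

The vertices of $p$ lie in $s(\emptyset)$, so none of them is in $H$. We may therefore extend $p$ to a condition $r_0$ by orienting all edges inside $H$, in such a way that $u\in H_i$ beats $v\in H_j$ whenever $i$ beats $j$ in $D$.

\medskip\noindent
\emph{Step 2: deciding $\dot f$ on $H$.} Enumerate $[H]^{\le k}$ as $(T_\xi)_{\xi<\theta}$, with $\theta<\kappa$. We build an increasing sequence of conditions $(r_\xi)_{\xi\le\theta}$ that maintains the following invariant.
\begin{quote}
For every vertex $y\notin H$, either no edge between $y$ and $H$ is oriented, or all of them are and $y$ beats at most $k$ vertices of $H$.
\end{quote}
The invariant holds for $r_0$. At limit stages we take unions, which preserves it.

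Given $r_\xi$, choose $a\in\A_{T_\xi}$ compatible with it, and let $Q(T_\xi)$ be the value of $\dot f(T_\xi)$ decided by $a$. Start from $r_\xi\cup a$. For every $y\notin H$ that occurs in $a$ or in $Q(T_\xi)$, orient all remaining edges between $y$ and $H$ so that $y$ loses. This adds fewer than $\kappa$ edges, and the result is $r_{\xi+1}$.

To check the invariant, consider such a vertex $y$. If its edges to $H$ were all oriented in $r_\xi$, they have not changed. Otherwise none of them was oriented, so $y$ now beats $u\in H$ only if $a$ says so. In that case $u\in s(T_\xi)\cap H\subseteq T_\xi$ by \eqref{eq:free}, and there are at most $k$ such $u$.

Put $r=r_\theta$. For every $T\in[H]^{\le k}$, the condition $r$ forces $\dot f(T)=Q(T)$, and it orients all edges between $H$ and $Q(T)\setminus H$. By \eqref{eq:free}, $Q(T)\cap H\subseteq T$. Let $g(T)$ be the set of vertices of $H$ that are beaten, according to $r$, by a member of $Q(T)\setminus H$. By the invariant, $g(T)$ is finite.

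\medskip\noindent
\emph{Step 3: the sample.} For $i=m-1,\ldots,0$ in turn, choose $u_i\in H_i$ that lies outside $g(T)$ for every
\[
T\in\Bigl[\,\bigcup_{j<i}H_j\cup\{u_j:j>i\}\Bigr]^{\le k}.
\]
This is possible because fewer than $\aleph_i$ points are excluded. Let $S=\{u_0,\ldots,u_{m-1}\}$, and let $T\in[S]^{\le k}$. According to $r$, the set $S$ spans a copy of $D$. So some $u_i\in S\setminus T$ beats every member of $T$, and in particular every member of $Q(T)\cap H$. Since $u_i\notin g(T)$, it also beats every member of $Q(T)\setminus H$. Thus $r$ forces that $u_i\notin h_q$ for all $q\in\dot f(T)$.

As $T$ was arbitrary, $r$ forces that the scheme fails on $S$. This contradicts the choice of $p$. Hence $\F$ is not compressible, and $\lambda^*=\lambda_N$ in the extension.
\qed
\end{proof}

\begin{corollary}
The statement that every learnable union bounded class on $X$ is compressible is independent of ZFC for $X=\aleph_{\omega+\omega}$, and also for $X=\reals$.
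\end{corollary}

\begin{proof}
For $\aleph_{\omega+\omega}$, use parts 2 and 3 of Theorem~\ref{thm:threshold}. For $\reals$, part 1 shows that the statement is true if $2^{\aleph_0}<\aleph_{\omega+\omega}$ and false if $2^{\aleph_0}>\aleph_{\omega^2}$. Both inequalities are consistent \cite{Kunen}.
\qed
\end{proof}

\section{Future research}
\label{sec:future}

\subsubsection{Does cardinal arithmetic determine the threshold?}
If $\lambda^*=\aleph_{\omega+\omega}$, then by Theorem~\ref{thm:upper} this cardinal is not a strong limit. Our counterexample of this size is generic, and we do not know whether the converse holds.
\begin{question}
Does $\lambda^*=\aleph_{\omega+\omega}$ follow from the assumption that $\aleph_{\omega+\omega}$ is not a strong limit?
\end{question}

\subsubsection{Definable classes.}
When the continuum is large, our counterexample is placed on the real line by an arbitrary injection.
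\begin{question}
Is it consistent that a union bounded class of subsets of $\reals$ with a Borel parametrization is learnable and not compressible?
\end{question}

\subsubsection{Quantitative bounds.}
For $d\ge2$ and large $m/d$, the two bounds in Corollary~\ref{cor:tight} differ by a factor of about two. On a domain of size $\aleph_n$, a union bounded class with a $2\to1$ scheme has a uniform scheme of size $n+1$ by Lemma~\ref{lem:chain}, and it may need size $\mathrm{\Omega}(\log n)$ by Corollary~\ref{cor:finite}. We have not determined the correct order of growth in $n$.

\appendix
\section{Proof of Lemma~\ref{lem:free}}

\begin{proof}
Under GCH, the Erd\H{o}s--Rado theorem \cite{ER} states that every coloring of the $(k+1)$-element subsets of $\kappa^{+(k+1)}$ with $\kappa$ colors has a homogeneous set of size $\kappa^+$.

Fix injections $e_T:s(T)\to\kappa$. Color a set $\{\alpha_0<\cdots<\alpha_k\}$ as follows. For each $A\subseteq\{0,\ldots,k\}$ and each index $i\notin A$, put $T=\{\alpha_a:a\in A\}$. Record $e_T(\alpha_i)$ if $\alpha_i\in s(T)$, and record a blank otherwise. The color is this finite table, so there are at most $\kappa$ colors. Let $(\beta_\xi)_{\xi<\kappa^+}$ be an increasing homogeneous sequence, and let $H$ consist of the $\beta_\xi$ with $\xi$ an even ordinal.

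Suppose that $T\in[H]^{\le k}$ and that $\beta_\xi\in(s(T)\cap H)\setminus T$. Extend $T\cup\{\beta_\xi\}$ to a $(k+1)$-element subset of $H$, and replace $\beta_\xi$ in it by $\beta_{\xi+1}$. The new element occupies the same position, and the two sets have the same color. Hence $\beta_{\xi+1}\in s(T)$ and $e_T(\beta_{\xi+1})=e_T(\beta_\xi)$. This contradicts the injectivity of $e_T$.
\qed
\end{proof}

\end{document}
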